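# A Short Proof of Solution Multiplicity in Extremum Seeking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking control (ESC) is meant to bring a plant to its steady-state optimum, but the loop may also settle elsewhere. Trollberg and Jacobsen explained this through a condition on the local phase lag of the plant, and argued that folds in this condition produce multiple periodic solutions. We give a short, complete proof for smooth plants with locally exponentially stable steady states. Suppose that the perturbation amplitude is small, and likewise the product of the integral gain and the low-pass break-off frequency. One application of the implicit function theorem then shows that the low-amplitude solutions with the period of the forcing are exactly the zeros of a scalar function. This function is close, with its derivatives, to the one defining the phase condition. The near-optimal solution at low frequencies and the cyclic folds follow by one-variable calculus, and folds occur even for a strictly concave objective. For small gain, the direction in which the function changes sign decides stability. For the reactor of Trollberg and Jacobsen we show by hand that, for sufficiently small amplitude and positive gain, at least five solutions coexist and at least three of them are stable.

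*Key words:* extremum seeking control; solution multiplicity; cyclic folds; Lyapunov–Schmidt reduction

## 1 Introduction

Extremum seeking control optimizes the steady state of a plant by perturbing its input and correlating the output with the perturbation. For a broad class of dynamic plants, Krstić and Wang [6] used averaging and singular perturbations to obtain a stable periodic solution near the optimum. Tan, Nešić and Mareels [8] showed that the domain of attraction can be made large by making the loop slow. More recently, Karafyllis and Krstić [5] obtained non-local existence and uniqueness results for static maps. With dynamics in the plant and a fixed perturbation frequency, the picture is different. The solution is displaced from the optimum by a frequency-dependent amount [1], and several stationary solutions may coexist, as was observed in a wastewater treatment process [9].

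Trollberg and Jacobsen [10] gave a general account of this multiplicity. Their main result is not stated as a numbered theorem, and consists of four assertions:

- Low-amplitude periodic solutions satisfy a condition on the locally linearized plant, which becomes a phase condition when the low-pass filter is slow.
- At low frequencies, the phase condition holds near the optimum.
- Folds of the phase condition give cyclic folds of the loop, and hence solutions unrelated to the optimum.
- For small integral gain, a nondegenerate solution is stable for one sign of the gain.

Their argument passes through harmonic balance, the normal form and zero dynamics of the plant, continuation of the solution from [6], and a singular perturbation argument that they present as non-rigorous. That folds actually occur is shown numerically. We are not aware of a later proof.

In this paper we prove all four assertions, with the terms neglected in [10] kept as remainders. The simplification comes from making the condition sufficient as well as necessary. If the mean of the demodulated signal is subtracted before it reaches the integrator, there is exactly one low-amplitude periodic solution at each operating point. It solves the true loop precisely when the subtracted mean is zero. There is then no need for a known solution to continue from, for zero dynamics, or for averaging and singular perturbation theorems. The device is the classical Lyapunov–Schmidt reduction [2,4], and the principle that the sign of a scalar reduced function governs stability is due to de Oliveira and Hale [3]. We carry out both steps directly, using only the implicit function theorem and Lyapunov functions.

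In Section 2 we derive the necessary condition and the scalar equation. Section 3 treats the solution near the optimum, Section 4 treats folds, and Section 5 treats stability. Section 6 applies the results to the reactor of [10]. Each theorem is stated at the end of the argument that proves it.

## 2 Conditions for stationarity

This section shows that the low-amplitude periodic solutions of the loop are governed by one scalar equation.

### 2.1 The ESC loop

The plant is $\dot x=f(x,u)$, $y=h(x)$, with $x\in\mathbf R^n$, scalar $u$ and $y$, and smooth $f$ and $h$. For $u$ in an open interval $I$, it has a steady state $l(u)$ that depends smoothly on $u$ and at which $f_x$ is Hurwitz. The objective is to maximize $J=h\circ l$. The closed loop is

$$
\begin{aligned}
\dot x&=f(x,\hat u+a\sin\omega t), &\qquad \dot\eta&=\omega_h(h(x)-\eta),\\
\dot\xi&=\omega_l(w-\xi), & \dot{\hat u}&=k\xi,
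\end{aligned}\tag{1}
$$

where $w=(h(x)-\eta)\sin\omega t$ is the demodulated signal, $a,\omega,\omega_h,\omega_l>0$ and $k\ne0$. Eliminating $\xi$ gives

$$
\ddot{\hat u}+\omega_l\dot{\hat u}=\varepsilon w,\qquad \varepsilon=k\omega_l. \tag{2}
$$

A *period-one solution* is a solution of period $T=2\pi/\omega$. We write $\langle\cdot\rangle$ for the mean over a period, and call $\bar u=\langle\hat u\rangle$ the operating point. With Jacobians evaluated at $(l(\bar u),\bar u)$, put

$$
G_{\bar u}(s)=h_x(sI-f_x)^{-1}f_u,\qquad F_H(s)=\frac{s}{s+\omega_h},
$$

$$
C(\bar u,\omega)=\operatorname{Re}\{F_H(i\omega)G_{\bar u}(i\omega)\}.\tag{3}
$$

Where $G_{\bar u}(i\omega)\neq0$, the equation $C=0$ is the phase condition of [10],

$$
\angle G_{\bar u}(i\omega)=\frac\pi2-\angle F_H(i\omega)\pmod\pi .
$$

### 2.2 A necessary condition

As in [10], we look at the first harmonic $c[g]=\langle g\,e^{-i\omega t}\rangle$ of a periodic signal $g$. Consider any $T$-periodic $u,x,\eta$ that satisfy the plant and high-pass equations, whether or not the loop is closed. Let $\bar u=\langle u\rangle$ lie in a compact interval $U\subset I$, and suppose that

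$$
\delta=\max_t\big(|x-l(\bar u)|+|u-\bar u|\big)\le1 .
$$

Taylor's formula for $f$ and $h$ gives

$$
i\omega\,c[x]=f_x\,c[x]+f_u\,c[u]+O(\delta^2),\qquad c[y]=h_x\,c[x]+O(\delta^2).
$$

Since $c[y-\eta]=F_H(i\omega)c[y]$ and $\langle w\rangle=-\operatorname{Im}c[y-\eta]$, we obtain

$$
\langle w\rangle=-\operatorname{Im}\{F_H(i\omega)G_{\bar u}(i\omega)\,c[u]\}+O(\delta^2).\tag{4}
$$

In closed loop, $c[u]=c[\hat u]+a/2i$, and the mean of (2) gives $\langle w\rangle=0$. This proves the following.

**Theorem 1.** *For any tuning, every period-one solution with $\bar u\in U$ and $\delta\le1$ satisfies*

$$
\operatorname{Im}\Big\{F_H(i\omega)G_{\bar u}(i\omega)\Big(c[\hat u]+\frac a{2i}\Big)\Big\}=O(\delta^2),
$$

*with a constant that depends only on the plant and on $U$.*

### 2.3 Reduction to a scalar equation

Now prescribe $\bar u$, and look for $T$-periodic $x,\eta,v$ with $\langle v\rangle=0$ such that

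$$
\begin{aligned}
\dot x&=f(x,\bar u+v+a\sin\omega t),\\
\dot\eta&=\omega_h(h(x)-\eta),\\
\ddot v+\omega_l\dot v&=\varepsilon\,(w-\langle w\rangle).
\end{aligned}\tag{5}
$$

By (2), the period-one solutions with operating point $\bar u$ are exactly the solutions of (5) with $\langle w\rangle=0$. The correspondence is $\hat u=\bar u+v$, $\xi=\dot v/k$.

In (5) we regard $a$ and $\varepsilon$ as independent real parameters. The remaining parameters $(\bar u,\omega,\omega_h,\omega_l)$ range over a compact box in which $\bar u\in I$, $\omega,\omega_h>0$ and $\omega_l\ge0$. After time is rescaled to fix the period, (5) asks for a zero of a smooth map

$$
C^1\times C^1\times C^2_0\longrightarrow C^0\times C^0\times C^0_0
$$

between spaces of periodic functions. The subscript $0$ denotes zero mean.

For $a=0$ and any $\varepsilon$, the constant $(l(\bar u),J(\bar u),0)$ is a solution, because $w=0$ there. At $a=\varepsilon=0$, the derivative of the map at this solution is, in the original time,

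$$
(X,E,V)\mapsto\big(\dot X-f_xX-f_uV,\ \ \dot E+\omega_hE-\omega_hh_xX,\ \ \ddot V+\omega_l\dot V\big).
$$

This operator is invertible. The last component determines first $\dot V$ and then $V$ as zero-mean periodic functions, even when $\omega_l=0$. The other two components then determine $X$ and $E$, since $f_x$ and $-\omega_h$ are Hurwitz.

By the implicit function theorem and compactness of the box, for small $|a|+|\varepsilon|$ the system (5) has exactly one solution in a ball of fixed radius about the constant one. This solution is smooth in all the parameters. It equals the constant one at $a=0$, so it lies within $O(a)$ of it.

Call a solution *low-amplitude* if $\max_t|x-l(\bar u)|\le r$. For such a solution, the equations (5) bound $\eta-J(\bar u)$, then $v,\dot v,\ddot v$, and then $\dot x,\dot\eta$ by $O(r+|a|+|\varepsilon|)$. We fix $r$ so small that, for small $|a|+|\varepsilon|$, all low-amplitude solutions lie in the ball.

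Evaluated on the solution just constructed, $\langle w\rangle$ is a smooth function of the parameters that vanishes at $a=0$. Hence

$$
\langle w\rangle=\frac a2\,M\tag{6}
$$

with $M$ smooth. For $\varepsilon=0$ we have $v=0$, $c[u]=a/2i$ and $\delta=O(a)$, so (4) reads $\langle w\rangle=\frac a2C+O(a^2)$. Therefore $M=C$ at $a=\varepsilon=0$, and we have proved the central result.

**Theorem 2.** *Let $(\bar u,\omega,\omega_h,\omega_l)$ range over a compact box as above, and let $a$ and $|k|\omega_l$ be sufficiently small. Then (1) has a low-amplitude period-one solution with operating point $\bar u$ if and only if $M=0$. This solution is unique and lies within $O(a)$ of the steady state in $x$, $\eta$ and $\hat u$. The difference $M-C$, and each of its derivatives in $(\bar u,\omega,\omega_h,\omega_l)$, is $O(a+|k|\omega_l)$.*

From here on $\omega_l$ stays below a fixed bound. The smallness of $\varepsilon=k\omega_l$ covers the regime of [10], where $\omega_l$ is small and $k$ is fixed. It also covers a fixed $\omega_l$ with small $k$.

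## 3 Stationary solutions near the optimum

We next connect $C$ to the objective. As in [10], let $\omega_h=\alpha\omega$ with $\alpha>0$ fixed, so that $F_H(i\omega)=(1+i\alpha)/(1+\alpha^2)$. Differentiating $f(l(u),u)=0$ gives $l'=-f_x^{-1}f_u$, and hence $G_u(0)=J'(u)$. Thus $C$ extends smoothly to $\omega=0$, and

$$
(1+\alpha^2)\,C(u,\omega)=J'(u)-\alpha\omega\,G_u'(0)+O(\omega^2),\tag{7}
$$

where $G_u'=\partial G_u/\partial s$.

Let $u^*$ be a strict local maximum of $J$. By the mean value theorem there are points $u_-<u^*<u_+$, arbitrarily close to $u^*$, with $J'(u_-)>0>J'(u_+)$. For small $\omega$, (7) gives the same signs to $C$. For small $a$ and $\varepsilon$, Theorem 2 gives them to $M$. Both functions therefore vanish between $u_-$ and $u_+$. If $J''(u^*)<0$, the implicit function theorem applied to (7) also locates the zero of $C$.

**Theorem 3.** *Let $\omega_h=\alpha\omega$, and fix a neighborhood of a strict local maximum $u^*$ of $J$. For each sufficiently small $\omega$, the phase condition $C=0$ holds at a point of this neighborhood. If $a$ and $|k|\omega_l$ are then sufficiently small, (1) has a period-one solution with operating point in the neighborhood. If $J''(u^*)<0$, the zero of $C$ near $u^*$ is unique, has $C_u<0$, and equals*

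$$
u^*+\alpha\omega\,\frac{G'_{u^*}(0)}{J''(u^*)}+O(\omega^2).
$$

The crossing transmission zero used in [10] is not needed, but it follows from the same identity. Suppose that $J'$ changes sign at $u^*$ and that $G_{u^*}\not\equiv0$. Take an arbitrarily small $s_0>0$ with $G_{u^*}(s_0)\ne0$. As $u$ passes $u^*$, $G_u(0)$ changes sign while $G_u(s_0)$ does not. The number of zeros of $G_u$ in $(0,s_0)$, counted with multiplicity, therefore changes parity.

## 4 Cyclic folds and solution multiplicity

We now vary $\omega$ with $a$ and $k$ fixed. Each break-off frequency is either fixed or proportional to $\omega$. In all these cases $M\to C$ with all derivatives in $(\bar u,\omega)$ as $a,\varepsilon\to0$, because $d\varepsilon/d\omega$ is either $0$ or $\varepsilon/\omega$.

### 4.1 From a fold of the phase condition to a fold of the loop

Suppose that the fold conditions of [10] hold at a point $(u_0,\omega_0)$:

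$$
C=0,\qquad C_u=0,\qquad C_\omega\neq0,\qquad C_{uu}\ne0.\tag{8}
$$

In a small rectangle about this point, the zero set of $C$ is a graph $\omega=\Omega_0(\bar u)$ with

$$
\Omega_0'(u_0)=0,\qquad \Omega_0''(u_0)=-C_{uu}/C_\omega\ne0 .
$$

Choose the rectangle so that $C_\omega$ and $\Omega_0''$ do not vanish in it. For small $a$ and $\varepsilon$, the zero set of $M$ is also a graph $\omega=\Omega(\bar u)$, and $\Omega\to\Omega_0$ in $C^2$. Hence $\Omega$ is strictly convex or strictly concave, with a single critical point $u_c$, and $u_c\to u_0$. By Theorem 2, this graph parametrizes all low-amplitude period-one solutions in the rectangle. Along it $M_u=-M_\omega\Omega'$, which changes sign at $u_c$.

**Theorem 4.** *If (8) holds and $a$ and $|k|\omega_l$ are sufficiently small, then (1) has a cyclic fold at a point $(u_c,\omega_c)$, which tends to $(u_0,\omega_0)$ as $a,k\omega_l\to0$. Near this point there are exactly two low-amplitude period-one solutions for $\omega$ on one side of $\omega_c$, one for $\omega=\omega_c$, and none on the other side. The two branches join in a smooth curve and carry opposite signs of $M_u$.*

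### 4.2 Folds with a concave objective

It remains to show that (8) can occur. Let $\omega_h=\alpha\omega$. Given any smooth functions $J$ and $q$, consider the plant

$$
\dot x_1=u-x_1,\qquad \dot x_2=x_1-x_2,\qquad
y=J(x_2)+\big(q(x_2)-\alpha J'(x_2)\big)(x_1-x_2).\tag{9}
$$

Its steady states are globally exponentially stable, its steady-state map is $J$, and

$$
F_H(i\omega)G_u(i\omega)=\frac{(1-i\alpha\omega)J'(u)+i\omega q(u)}{(1-i\alpha)(1+i\omega)^2}.
$$

Taking real parts at $\omega=1$ gives

$$
C(u,1)=\frac{q(u)}{2(1+\alpha^2)},\qquad
C_\omega(u,1)=-\frac{1+\alpha+\alpha^2}{2(1+\alpha^2)}\,J'(u)\quad\text{if }q(u)=0 .
$$

Thus $C(\cdot,1)$ can be prescribed independently of the objective.

Take $J(u)=-u^2/2$. For $q(u)=-u(u-1)^2$, the conditions (8) hold at $(1,1)$ with $\Omega_0''>0$, and $C(\cdot,1)$ has a simple zero at the optimum. For $q(u)=-\sin u$, it has a simple zero at every multiple of $\pi$. Simple zeros persist in $M$, so Theorems 2 and 4 give the following.

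**Theorem 5.** *Let $J(u)=-u^2/2$ and $\omega_h=\alpha\omega$. For the plant (9) with $q(u)=-u(u-1)^2$, and for sufficiently small $a$ and $|k|\omega_l$, the loop has a cyclic fold near $(\bar u,\omega)=(1,1)$. Just above the fold frequency it has one period-one solution near the optimum and two near $\bar u=1$. With $q(u)=-\sin u$ and $\omega=1$, the number of period-one solutions exceeds any given bound once $a$ and $|k|\omega_l$ are small enough.*

## 5 Stability of the period-one solutions

The solutions of (5) also provide coordinates in which stability can be read off. Let $\omega,\omega_h,\omega_l$ range over a compact set of positive values, let the operating point range over a compact interval, and let $a$ and $|k|$ be small.

Write the first three equations of (1) as $\dot z=F(z,u,t)$, where $z=(x,\eta,\xi)$ and $u=\hat u+a\sin\omega t$. Take the solution of (5) with operating point $\sigma$, and let $\xi$ be the periodic response of the low-pass filter to its signal $w$. Denote the result by $Z(t,\sigma)$ and $v(t,\sigma)$, and put $m(\sigma)=\langle w\rangle=aM/2$. Both $v_t$ and $k(Z_\xi-m)$ are periodic solutions of $\dot\rho+\omega_l\rho=\varepsilon(w-m)$, so they are equal.

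Since $v=0$ for $k=0$, we may assume $\frac12\le1+v_\sigma\le2$. The relations

$$
\hat u=\sigma+v(t,\sigma),\qquad z=Z(t,\sigma)+e
$$

then define $T$-periodic coordinates $(\sigma,e)$, in which (1) is exactly

$$
\dot\sigma=\frac{k\,(m(\sigma)+e_\xi)}{1+v_\sigma},\qquad
\dot e=F(Z+e,u,t)-F(Z,u,t)-Z_\sigma\dot\sigma.\tag{10}
$$

Here $Z_\xi$ and $e_\xi$ are the $\xi$-components, and $v_t$, $v_\sigma$, $Z_\sigma$ are partial derivatives. A period-one solution becomes an equilibrium $(\sigma_0,0)$ with $m(\sigma_0)=0$.

At this point, and for $a=k=0$, the Jacobian $F_z$ is block lower triangular. Its diagonal blocks $f_x,-\omega_h,-\omega_l$ are constant and Hurwitz, and its other blocks are bounded. Take a quadratic Lyapunov function for each diagonal block, and add these with sufficiently rapidly decreasing weights. This gives a norm $\|\cdot\|$ in which $F_z$ is uniformly contracting, and we scale it so that $|e_\xi|\le\|e\|$. By continuity, for small $a$ and $k$ and near the equilibrium,

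$$
\frac{d}{dt}\|e\|\le-\gamma\|e\|+K|\dot\sigma|,\qquad |\dot\sigma|\le2|km(\sigma)|+2|k|\,\|e\|.\tag{11}
$$

By compactness, the constants $\gamma,K>0$ can be chosen independently of $\sigma_0$ and the tuning. Derivatives along solutions are understood almost everywhere.

Suppose that $km(\sigma)$ has the sign of $\mp(\sigma-\sigma_0)$ for all $\sigma\neq\sigma_0$ near $\sigma_0$. The first equation of (10) gives

$$
\frac d{dt}\big(\pm|\sigma-\sigma_0|\big)\le-\tfrac12|km(\sigma)|+2|k|\,\|e\| .
$$

Put $W=\pm|\sigma-\sigma_0|+\|e\|/(8K)$. For $|k|\le\gamma/(36K)$, this inequality and (11) yield

$$
\dot W\le-\frac14|km(\sigma)|-\frac{\gamma}{16K}\|e\|,
$$

and the right-hand side is negative definite.

With the upper sign, $W$ is positive definite, so the equilibrium is asymptotically stable. If also $m'(\sigma_0)\ne0$, then $\dot W\le-cW$ for some $c>0$, and the stability is exponential.

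With the lower sign, $W$ takes negative values arbitrarily close to the equilibrium. A solution starting at such a point stays away from the equilibrium, so $W$ decreases at a rate bounded away from zero until the solution leaves the neighborhood. The equilibrium is therefore unstable.

**Theorem 6.** *Let the operating point and the positive frequencies $\omega,\omega_h,\omega_l$ range over compact sets, and let $a$ and $|k|$ be sufficiently small. The solution belonging to an isolated zero of $M$ is asymptotically stable if $kM$ passes from positive to negative as $\bar u$ increases. It is unstable if $kM$ passes from negative to positive. It is exponentially stable if $kM_u<0$.*

In particular, for small $a$ and $|k|$, each simple zero of $C$ gives a solution that is stable for exactly one sign of $k$, namely when $kC_u<0$. The solution in Theorem 3 is stable for $k>0$ when $J''(u^*)<0$. At the fold in Theorem 4, a stable branch meets an unstable one.

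## 6 Example: Five stationary solutions in a tubular reactor

The example of [10] is a plug-flow reactor with reactions $A\to B\to C$, controlled through the flow velocity $u>0$. Backward differences on $N=40$ cells give

$$
\begin{aligned}
\dot A_j&=Nu(A_{j-1}-A_j)-k_1A_j,\\
\dot B_j&=Nu(B_{j-1}-B_j)+k_1A_j-k_2B_j,
\end{aligned}\qquad j=1,\dots,N,
$$

with $A_0=1$, $B_0=0$, $y=B_N$, $k_1=1$ and $k_2=0.02$. The Jacobian is triangular with negative diagonal. As in [10], we take $\omega=0.4$ and $\omega_h=\omega_l=\alpha\omega$ with $\alpha=0.1$.

The combination $D_j=A_j+(1-k_2/k_1)B_j$ obeys the same equations as $A_j$, with $k_2$ in place of $k_1$. Hence $y$ is a positive multiple of $D_N-A_N$, the difference between the outputs of two cascades.

Put $p(s)=Nu/(Nu+s)$. A cascade with rate $\kappa$ has steady state $p(\kappa)^j$. Substitution in its linearized equations shows that the transfer function from $u$ to cell $j$ is

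$$
\frac{\kappa}{us}\big(p(\kappa)^j-p(\kappa+s)^j\big).
$$

Define $\varphi_1,\varphi_2\in(0,\pi/2)$ by $\tan\varphi_j=\omega/(Nu+k_j)$. Then $p(k_j+i\omega)=p(k_j)e^{-i\varphi_j}\cos\varphi_j$. Since $F_H(i\omega)/(i\omega)$ is a positive multiple of $\alpha-i$, the function $C$ has the sign of

$$
S=g(\varphi_2)-R\,g(\varphi_1),
$$

where

$$
g(\varphi)=\alpha+\cos^N\!\varphi\,(\sin N\varphi-\alpha\cos N\varphi),\qquad
R=50\Big(1+\frac{0.98}{Nu+k_2}\Big)^{-N}.
$$

Define $u_1<\dots<u_5$ by

$$
N\varphi_2=5\pi,\quad \tfrac72\pi,\quad 3\pi,\quad \tfrac32\pi,\quad \pi .
$$

These points are approximately $0.024$, $0.035$, $0.041$, $0.084$ and $0.127$. For $u\le u_5$ we have $Nu+k_2\le\omega\cot(\pi/N)<16/\pi<5.1$. Since $1.19^4>2$, it follows that $R<50\cdot1.19^{-40}<0.05$. As $|g|<1.2$, this gives $|R\,g(\varphi_1)|<0.06$. We can now read off six signs.

- At $u_1,u_3,u_5$, we have $g(\varphi_2)=\alpha(1+\cos^N\varphi_2)>0.1$, so $S>0$.
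- At $u_2,u_4$, we have $\varphi_2\le7\pi/80<0.275$ and $\cos\varphi_2>0.96$. Hence $g(\varphi_2)<0.1-0.96^{40}<-0.08$, so $S<0$.
- As $u\to\infty$, we have $R\to50$ and $g(\varphi_j)\sim\omega/u$, so $uS\to-49\omega$. Hence $S<0$ at some $u_6>u_5$.

For small $a$ and $k$, the function $M$ therefore has the signs $+,-,+,-,+,-$ at $u_1,\dots,u_6$.

The function $C$ is rational in $u$ and not identically zero, so its zeros in $[u_1,u_6]$ have bounded order. By the derivative bounds in Theorem 2, the same holds for $M$, whose zeros are thus isolated. Each interval $(u_j,u_{j+1})$ consequently contains a zero at which $M$ changes sign in the direction given by the end points. Theorems 2 and 6 now apply.

**Theorem 7.** *For this reactor and these frequencies, and for all sufficiently small $a>0$ and $k>0$, the loop has at least five period-one solutions. At least three are asymptotically stable and at least two are unstable.*

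Letting $s\to0$ in the transfer function shows that $J'$ has the sign of

$$
1-50\Big(\frac{Nu+k_2}{Nu+k_1}\Big)^{N+1}.
$$

Thus $J$ has a single critical point, its maximum at $u^*\approx0.244$. Four of the five solutions, including two stable ones, have operating points below $u_5\approx0.127$.

## 7 Conclusions and discussion

When $a$ and $k\omega_l$ are small, the phase condition of Trollberg and Jacobsen is the leading term of an exact scalar equation for the low-amplitude period-one solutions. The near-optimal solution, the cyclic folds and, for small gain, the stability of the solutions are all properties of this equation. The objective determines its leading term only in the limit of zero frequency. At a given positive frequency that term can be prescribed freely, as (9) shows, so concavity of the objective does not imply uniqueness.

The thresholds on $a$ and $k$ are not computed here. The particular values $a=0.001$ and $k=0.01$ used in the reactor example of [10], and the fold reported there at $\omega=0.614$, therefore remain numerical findings. Solutions of large amplitude, or of other periods, lie outside the reduction.
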